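\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xcolor}
\usepackage{mdframed}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\mdfdefinestyle{shaded}{linecolor=white,backgroundcolor=black!4!white}

\newcommand{\Pool}{\operatorname{Pool}}
\newcommand{\Bcast}{\operatorname{Bcast}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\eq}[2]{\mathbf{1}[#1=#2]}

\title{Pooling and Broadcasting, One Index at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Permutation-equivariant linear maps between face-vectors are weighted sums of
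pooling-and-broadcasting operations. This is the main theorem of Albooyeh,
Bertolini and Ravanbakhsh on incidence networks. The established route to it
classifies the orbits of the weights and then changes basis, from orbit
indicators to operations. In this paper, we give a proof that needs neither
step. Exchanging two nodes yields an identity that removes one input index, and
the theorem follows by induction. The argument applies to faces of all sizes and
to any number of nodes.
\end{abstract}

\section{Introduction}

Data on a graph, a mesh, or a simplicial complex is attached to \emph{faces}:
nodes, edges, triangles, and so on. A layer that processes such data should
commute with any relabeling of the nodes. Summing over some node indices
(\emph{pooling}) has this property, and so does copying along new indices
(\emph{broadcasting}). The main theorem of \citet[Theorem~4.2]{albooyeh} says
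that these operations produce every equivariant linear map from data on faces of
one size to data on faces of another. Our aim is a simpler proof of this fact.

The established proof has three steps. It (1) classifies the orbits of
input-output pairs by partitions of their indices; (2) expands each operation as
a sum of orbit indicators; and (3) shows that this expansion is triangular for
the refinement order, so that it can be inverted.

We look instead at a single input index $t$, and hold the other input indices
$u$ and the output face $y$ fixed. Any two nodes that occur in neither $u$ nor
$y$ can be exchanged, so they receive the same weight. The weight is therefore
independent of $t$, except for one correction at each node of $y$:
\[
\W((u,t),y)=\W_0(u,y)+\sum_j \eq{t}{y_j}\,\W_j(u,y).
\]
Here $\mathbf{1}[\cdot]$ is $1$ if its condition holds and $0$ otherwise. The
first term pools over $t$, and the $j$-th correction sends $t$ to the $j$-th
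output position. The coefficients $\W_0,\W_1,\ldots$ are again weights of
equivariant maps, with one input index fewer, so induction finishes the proof.
This one identity replaces all three steps.

\section{Related Works}

The theorem has relatives in both deep learning and representation theory. We
describe the proofs closest to ours.

\paragraph{\textsc{Equivariant Layers.}}
\citet{zaheer} treat sets, and \citet{maron} describe the equivariant maps
between tensors of any order by orbit indicators. The proof of \citet{albooyeh}
carries out step (1) for faces and then assigns an operation to each orbit. An
operation generally differs from the indicator of its orbit: for nodes, the
off-diagonal orbit is assigned the all-ones matrix. The assignment alone
therefore does not show that the operations span, and steps (2) and (3) are
needed to complete it. \citet{godfrey} point out the same omission for the
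operations of \citet{pan}, and supply these steps for full tensors; see also
\citet{pearce}. \citet{sverdlov} rederive the set and graph layers from
irreducible representations and Schur's lemma.

\paragraph{\textsc{Invariant Theory.}}
Steps (1)--(3) go back to the work of \citet{jones} on the partition algebra,
where they relate the orbit basis to the diagram basis. A full account is given
by \citet[Sections~2.3, 2.4 and~3.1]{benkart}. \citet{deligne} works directly
with tuples of distinct elements, and indexes equivariant maps by partial
identifications of two tuples.

\paragraph{\textsc{Origin of the Argument.}}
Our inductive step is the ``constant plus diagonal'' form of the layer of
\citet{zaheer}, applied with the other indices frozen. The case distinction
behind it, that a variable is either one of the named elements or an arbitrary
new one, is familiar from quantifier elimination in the theory of equality. Our
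contribution is the resulting proof of Theorem~\ref{th:main}, which we have not
seen elsewhere. We claim no novelty for the statements, or for the standard
arguments in Appendices~\ref{app:decomp}, \ref{app:undirected}
and~\ref{app:count}. They are included for completeness, and the proof of
Theorem~\ref{th:main} uses none of them.

\section{Graphs}\label{sec:graphs}

We first illustrate the argument on the complete directed graph with nodes
$[N]=\{1,\ldots,N\}$, taking $N\geq4$. Section~\ref{sec:higher} treats all face
sizes and all $N$.

\subsection{Nodes}
Let $\W(t,y)$ be the weight from input node $t$ to output node $y$. Equivariance
forces one value $\alpha$ when $t=y$ and one value $\gamma$ otherwise, so
\[
\W(t,y)=\gamma+\eq{t}{y}\,(\alpha-\gamma).
\]
The output at $y$ is $\gamma\sum_t\X(t)+(\alpha-\gamma)\X(y)$. It pools over
every node, including $y$, and then corrects the weight of $y$.

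\subsection{Edges}
Now consider weights from an edge $(s,t)$ to an edge $(y_1,y_2)$. Removing the
index $t$ produces one of the three factors $1$, $\eq{t}{y_1}$, $\eq{t}{y_2}$.
Removing $s$ next produces one of $1$, $\eq{s}{y_1}$, $\eq{s}{y_2}$. Two of the
nine products force $s=t$, so they vanish on edges. The other seven give the
outputs
\[
\sum_{s\neq t}\X(s,t),\qquad
\sum_{t\neq y_j}\X(y_j,t),\qquad
\sum_{s\neq y_j}\X(s,y_j),\qquad
\X(y_1,y_2),\qquad \X(y_2,y_1),
\]
where $j=1,2$. These are the seven operations of the edge-to-edge layer.

\section{Higher Order Structures}\label{sec:higher}

Section~\ref{sec:defs} recalls the setting of \citet{albooyeh}.
Section~\ref{sec:decomp} reduces incidence tensors to face-vectors, and
Section~\ref{sec:maps} describes the equivariant maps.

\subsection{Faces \& Incidence Tensors}\label{sec:defs}

Let $\F_M$ be the set of \emph{faces} of size $M$, that is, tuples
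$x=(x_1,\ldots,x_M)$ of distinct nodes in $[N]$. The set $\F_0$ consists of the
empty tuple. The symmetric group $\Sym_N$ acts on tuples entrywise. It can carry
any face to any other of the same size, because a bijection between two subsets
of $[N]$ extends to a permutation.

A \emph{face-vector} is a function $\X:\F_M\to\R$, and
$(\pi\X)(x)=\X(\pi^{-1}x)$. Throughout, a function of faces is read as zero when
a face is replaced by a tuple with a repeated node.

An \emph{incidence tensor} has dimensions indexed by faces of sizes
$M_1,\ldots,M_D$. Its node indices thus occupy the \emph{slots} $(d,i)$, with
$d\in[D]$ and $i\in[M_d]$. Its sparsity is given by a family $\Sigma$ of sets of
slots. The tensor has one entry for each assignment of nodes to slots that is
injective within each dimension and constant on each member of $\Sigma$. Faces
here are directed; Appendix~\ref{app:undirected} covers undirected ones.

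\subsection{Decomposition into Face-Vectors}\label{sec:decomp}

Call a partition of the slots \emph{admissible} if it separates any two slots of
the same dimension and keeps each member of $\Sigma$ inside one block. Let
$\kappa_m$ count the admissible partitions with $m$ blocks.

\begin{mdframed}[style=shaded]
\begin{theorem}[{\citealp[Theorem~4.1]{albooyeh}}]\label{th:decomp}
The index set of an incidence tensor is equivariantly in bijection with the
disjoint union, over $m\leq N$, of $\kappa_m$ copies of $\F_m$. Each copy is an
orbit of $\Sym_N$.
\end{theorem}
\end{mdframed}
Appendix~\ref{app:decomp} contains the proof.

\subsection{Equivariant Maps}\label{sec:maps}

We identify a linear map $\W:\R^{\F_M}\to\R^{\F_{M'}}$ with its weights, so that
$(\W\X)(y)=\sum_{x\in\F_M}\W(x,y)\X(x)$. Testing $\W(\pi\X)=\pi(\W\X)$ on
indicators of single faces shows that the map is equivariant exactly when its
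weights are \emph{invariant}:
\begin{equation}\label{eq:inv}
\W(\pi x,\pi y)=\W(x,y)\qquad
\text{for all }\pi\in\Sym_N,\ x\in\F_M,\ y\in\F_{M'}.
\end{equation}

\subsubsection{Pool \& Broadcast Expansion}

\begin{definition}[Pooling]
For $P\subseteq[M]$, the face-vector $\Pool_P(\X)$ is obtained by summing
$\X(x)$ over $x_p\in[N]$ for all $p\in P$. The surviving positions
$i_1<\cdots<i_m$, where $m=M-|P|$, keep their order.
\end{definition}

\begin{definition}[Broadcasting]
For $\Z:\F_m\to\R$ and a sequence $B=(b_1,\ldots,b_m)$ of distinct elements of
$[M']$, set $\Bcast_{B,M'}(\Z)(y)=\Z(y_{b_1},\ldots,y_{b_m})$ for $y\in\F_{M'}$.
\end{definition}

By these definitions, $\Bcast_{B,M'}(\Pool_P(\X))(y)$ is the sum of $\X(x)$ over
the faces $x$ with $x_{i_r}=y_{b_r}$ for every $r$. The weights of this
operation are therefore
\begin{equation}\label{eq:op}
\prod_{r=1}^{m}\eq{x_{i_r}}{y_{b_r}}.
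\end{equation}
They satisfy \eqref{eq:inv}, so every weighted sum of such operations is
equivariant. The main theorem is the converse.

\begin{mdframed}[style=shaded]
\begin{theorem}[{\citealp[Theorem~4.2]{albooyeh}}]\label{th:main}
Let $N\geq1$ and $M,M'\geq0$. For every $\Sym_N$-equivariant linear map
$\W:\R^{\F_M}\to\R^{\F_{M'}}$ there are real numbers $w_{B,P}$ such that
\begin{equation}\label{eq:main}
\W\X=\sum_{P,B}w_{B,P}\,\Bcast_{B,M'}\big(\Pool_P(\X)\big)
\qquad\text{for all }\X.
\end{equation}
Here $P$ ranges over the subsets of $[M]$, and $B$ over the sequences of $M-|P|$
distinct elements of $[M']$.
\end{theorem}
\end{mdframed}
Appendix~\ref{app:main} contains the proof. It computes the coefficients from
the weights by subtraction alone, so it applies unchanged to the matrix-valued
weights of a layer with several channels.

\subsubsection{Maps between Incidence Tensors}\label{sec:blocks}

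Decompose the input and output of a linear map between incidence tensors by
Theorem~\ref{th:decomp}. The weight matrix splits into blocks, one for each pair
of an input orbit and an output orbit. Permutations preserve each block, so the
map is equivariant exactly when every block satisfies \eqref{eq:inv}. By
Theorem~\ref{th:main}, the equivariant maps are precisely those whose blocks all
have the form \eqref{eq:main}.

\begin{example}[Node-node matrices]
For $N\geq2$, a node-node matrix splits into a node-vector and an edge-vector.
The four blocks of a layer have $2$, $3$, $3$ and $7$ operations, which gives
the familiar total of $15$.
\end{example}

\section{Conclusion}

In an equivariant layer, each input index is either pooled or sent to an output
position. This can be proved for one index at a time, by exchanging two nodes.
Doing so gives the pool-and-broadcast theorem without classifying the orbits of
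the weights and without a change of basis. The same step also shortens the proof
of the classical spanning theorem for full tensors; see Appendix~\ref{app:full}.

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{th:decomp}}\label{app:decomp}

\begin{proof}
Fix an order on the blocks of each admissible partition. Given an index of the
tensor, group the slots that hold the same node. This gives an admissible
partition, say with $m$ blocks, and listing the nodes of the blocks gives a face
in $\F_m$. Conversely, each such partition and face determine exactly one index.
A permutation leaves the partition unchanged and acts entrywise on the face.
Finally, $\F_m$ is a single orbit for $m\leq N$ and is empty otherwise.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
Call $\prod_{i\in S}\eq{x_i}{y_{b(i)}}$ a \emph{monomial}, where $S\subseteq[M]$
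and $b:S\to[M']$. If $b$ is injective, this is the weight \eqref{eq:op} of an
operation. Otherwise it is zero, since the nodes of $x$ are distinct. So it
suffices to show that every invariant function $\W$ on $\F_M\times\F_{M'}$ is a
linear combination of monomials.

We use induction on $M$. If $M=0$, then $\W$ is constant, since a permutation
carries any $y$ to any other. The empty monomial covers this case.

For $M\geq1$, write $x=(u,t)$, where $t$ is the last node. Given $u\in\F_{M-1}$
and $y\in\F_{M'}$, call a node \emph{new} if it occurs in neither. Exchanging
two new nodes fixes $u$ and $y$, so $\W((u,t),y)$ has the same value for all
new $t$. Call this value $\W_0(u,y)$, taking $0$ if there is no new node, and put
\[
\W_j(u,y)=\W((u,y_j),y)-\W_0(u,y)\qquad(j\in[M']).
\]
(By our convention, the first term is $0$ if $y_j$ occurs in $u$.) Then, for all
faces $(u,t)$ and $y$,
\begin{equation}\label{eq:step}
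\W((u,t),y)=\W_0(u,y)+\sum_{j=1}^{M'}\eq{t}{y_j}\,\W_j(u,y).
\end{equation}
Indeed, either $t$ is new and the sum vanishes, or $t=y_j$ for exactly one $j$
and $\W_0$ cancels.

A permutation $\pi$ maps the nodes new for $(u,y)$ onto those new for
$(\pi u,\pi y)$, and maps $(u,y_j)$ to $(\pi u,(\pi y)_j)$. Hence
$\W_0,\ldots,\W_{M'}$ are invariant. By induction they are linear combinations
of monomials in $(u,y)$. Since $t=x_M$, \eqref{eq:step} makes $\W$ a linear
combination of monomials in $(x,y)$.
\end{proof}

\section{Additional Results}

\subsection{Undirected Faces}\label{app:undirected}

Forgetting the order within some of the faces maps the index set of a directed
tensor equivariantly onto that of an undirected one. An undirected tensor is
stored as a directed one by copying each entry to all of its preimages. Let $C$
be this copying map, and let $A$ average over the preimages of each index.
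Permutations carry preimage sets bijectively onto preimage sets, so both maps
are equivariant. Also, $AC$ is the identity.

Let $\W$ be an equivariant linear map between undirected tensors, and let $C'$
be the copying map for its output. Then $C'\W A$ is an equivariant map between
directed tensors, and
\[
(C'\W A)(C\X)=C'(\W\X).
\]
By Section~\ref{sec:blocks}, pooling and broadcasting therefore compute the
stored output of $\W$ from its stored input.

For undirected faces, Theorem~\ref{th:decomp} has to be read as a statement
about the stored tensor. For example, when $N=5$ the pairs consisting of an
undirected triangle and one of its nodes form a single orbit of size $30$. No
face-vector on five nodes, directed or undirected, has $30$ entries.

\subsection{Number of Parameters}\label{app:count}

Theorem~\ref{th:main} asserts that the operations span. We also record which of
them are independent.

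\begin{proposition}
Let $M,M'\leq N$ and $r=\max(0,M+M'-N)$. The operations in \eqref{eq:main} with
$|B|\geq r$ form a basis of the equivariant maps. Their number is
\[
\sum_{m=r}^{\min(M,M')}\binom{M}{m}\binom{M'}{m}m!\,.
\]
For $N\geq M+M'$, this is the count of \citet{albooyeh}.
\end{proposition}

\begin{proof}
For $E\subseteq[M]\times[M']$, put $K_E=\prod_{(i,j)\in E}\eq{x_i}{y_j}$. This
vanishes on faces unless $E$ is a \emph{matching}, meaning that no two of its
pairs share a first or a second coordinate. By \eqref{eq:op}, matchings of size
$m$ correspond to operations with $|B|=m$, and there are
$\binom Mm\binom{M'}m m!$ of them. Faces $x,y$ with $\{(i,j):x_i=y_j\}=E$ use
$M+M'-|E|$ nodes. For a matching $E$, such faces exist exactly when $|E|\geq r$.

If $|E|<r$, it follows that $K_E\prod_{(i,j)\notin E}(1-\eq{x_i}{y_j})=0$.
Expanding writes $K_E$ in terms of strictly larger matchings. Repeating this and
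using Theorem~\ref{th:main}, we see that the matchings of size at least $r$
span. Suppose they satisfy a nontrivial relation. Choose a smallest $E$ with
nonzero coefficient, and evaluate at faces whose equalities are exactly $E$.
Only subsets of $E$ contribute, so the coefficient of $E$ is zero, a
contradiction.
\end{proof}

\subsection{Tensors with Repeated Indices}\label{app:full}

The inductive step also proves the spanning theorem of \citet{jones}: every
$\Sym_N$-invariant function $f:[N]^k\to\R$ is a linear combination of products
of indicators $\eq{x_i}{x_j}$. This is trivial for $k=0$. For $k\geq1$ and
$u\in[N]^{k-1}$, let $f_0(u)$ be the common value of $f(u,t)$ over the nodes $t$
outside $u$, or $0$ if there are none. Put $f_j(u)=f(u,u_j)-f_0(u)$ if $j$ is
the first position of $u$ that holds the node $u_j$, and $f_j(u)=0$ otherwise.
As in Appendix~\ref{app:main}, these functions are invariant and
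\[
f(u,t)=f_0(u)+\sum_{j=1}^{k-1}\eq{t}{u_j}\,f_j(u).
\]
The claim follows by induction on $k$.

\end{document}
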